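# Incentives Are Harder than Approximate Planning in Partially-Synchronized DEC-MDPs, Unless PSPACE = BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Groves mechanisms need an optimal policy. In static Bayesian problems with small, independent type spaces this need can be removed: any algorithm can be made incentive compatible at almost no loss of welfare. We show that, unless PSPACE = BPP, nothing similar is possible when private states evolve. We construct explicit finite-horizon problems in which a simple policy attains a $1-\varepsilon$ fraction of the optimal welfare. Every polynomial-time mechanism, on infinitely many of them, either attains at most a $2\varepsilon$ fraction or can be manipulated, with inverse-polynomial gain, by an agent that itself runs in polynomial time. Messages and payments are unrestricted. The result holds with many always-accessible agents and nonnegative rewards. Allowing negative rewards, it also holds for partially-synchronized DEC-MDPs with two agents whose outages last one period. With one agent, in contrast, every efficiently computable finite-horizon policy can be made incentive compatible at small loss. We also prove that exact planning with two agents and one-period outages is PSPACE-complete for finite horizons and EXP-complete for discounted infinite horizons, which corrects the bounds originally stated for the model.

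## Introduction

Picture a courier firm whose drivers know their own positions, loads and costs, and sometimes lose contact with the dispatcher. The firm cannot compute an optimal dispatch policy, but its engineers have found one that is within one percent of optimal as long as drivers report honestly. The drivers are self-interested. The firm will pay whatever bonuses are needed and will rewrite its software. Can it keep most of the value of the engineers' policy?

Seuken, Cavallo, and Parkes (2008) introduced *partially-synchronized DEC-MDPs* (PS-DEC-MDPs) to obtain tractable planning and aligned incentives together in such domains. Their mechanism executes an optimal policy, so they looked for conditions under which optimal planning is easy. They proposed a fixed number of agents and bounded outages.

We first show that these conditions do not suffice. Two agents who take turns being inaccessible for one period can hold the tape of a Turing machine in their emergency policies. Exact planning is then PSPACE-complete for finite horizons and EXP-complete for discounted infinite horizons. The center therefore has to work with approximate policies.

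Our main result (Theorem 4) answers the firm's question in the negative, assuming PSPACE ≠ BPP. There are finite-horizon problems in which obedient agents easily reach a $1-\varepsilon$ fraction of the optimum, but no polynomial-time mechanism guarantees more than an $\varepsilon$ fraction in equilibrium. Here $\varepsilon$ may be polynomially small in the problem size. The mechanism knows the whole model and may run any deficit. If agents can deviate only in polynomial time and ignore negligible gains, the bound is still $2\varepsilon$.

For always-accessible agents without private actions, the complexity assumption is also necessary (Corollary 1). Two agents is the smallest number for which the separation can hold (Theorem 3).

The proof gives each agent a ladder of increasingly hard tasks with slowly increasing rewards. The center performs a task on the agent's behalf, through actions that are masked by the agent's private randomness. By shifting its reports, the agent can move one rung higher than the center intended, without changing the distribution of anything the center sees. It solves the higher task by using the mechanism as a subroutine for the lower ones. Only the top rung is stable, and that rung is PSPACE-hard.

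### Related Work

The efficient dynamic mechanisms of Cavallo, Parkes, and Singh (2006), Bergemann and Välimäki (2010), and Athey and Segal (2013) execute optimal policies. Parkes, Singh, and Yanovsky (2004) show that near-optimal policies give approximate equilibria. Theorem 4 shows that an incentive error proportional to the planning error can be unavoidable, even if half the welfare is given up.

For static problems with independent types, Hartline and Lucier (2010), Hartline, Kleinberg, and Malekian (2011), Bei and Huang (2011), and Dughmi et al. (2017) reduce Bayesian mechanism design to algorithm design. The last of these achieves exact incentive compatibility in time polynomial in the size of the type spaces and the inverse welfare loss.

The closest negative result we know is due to Gergatsouli, Lucier, and Tzamos (2019). They prove an exponential query lower bound for static reductions, with an exponentially large type space and a feasibility constraint hidden from the mechanism. In our instances every local state space is listed explicitly, nothing about the model is hidden, and the manipulation is itself efficient. Other hardness results concern dominant strategies (Papadimitriou, Schapira, and Singer 2008) or objectives other than welfare (Papadimitriou et al. 2016; Zhang and Conitzer 2021). The second-chance mechanisms of Nisan and Ronen (2007) handle agents whose computations fit within the mechanism's time limit. Our manipulator uses polynomially more time than the mechanism.

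We borrow several tools. The tasks come from the interactive proof for PSPACE (Lund et al. 1992; Shamir 1992) in the form given by Shen (1992). Climbing a ladder of self-reducible polynomials is an idea of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007). Our fingerprints are a simple case of memory checking (Blum et al. 1994). Rahman (2024) develops the principle that payments cannot deter an undetectable deviation. Comparing two policies at random positions goes back, in this field, to Bernstein et al. (2002). That a coordinator must remember its outstanding prescriptions is familiar from delayed-sharing control (Nayyar, Mahajan, and Teneketzis 2011).

## Partially-Synchronized DEC-MDPs

We use the model of Seuken, Cavallo, and Parkes (2008), including their convention that the center has no reward of its own.

**Definition 1 (PS-DEC-MDP).** *A PS-DEC-MDP consists of a center and $n$ local agents, with the following components.*

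- The center has states $S_c$, actions $A_c$, and transition probabilities $P_c(s_c'\mid s_c,a_c)$.
- Agent $i$ has states $S_i$, actions $A_i$, transition probabilities $P_i(s_i'\mid s_i,s_c,a_i,a_c)$, and rewards $R_i(s_i,s_c,a_i,a_c)$. Given the current states and actions, all transitions are independent.
- Some states in $S_i$ are *accessible*. In the others, $P_i$ and $R_i$ do not depend on $(s_c,a_c)$.
- The initial states are known and accessible. There is a horizon $T$, possibly infinite, and a discount factor $\gamma$.

An agent's states, actions and rewards are private. In each period, before anyone acts, the accessible agents may exchange messages with the center. An inaccessible agent sends nothing and observes only its own state and reward. We call an agent a *client* if it is always accessible and has only one action.

### Policies and Values

A *policy* is a rule for the center when agents are truthful and obedient. Given the center's history, it selects the center's action and, for each accessible agent, a current action and an *emergency policy*. An emergency policy is a table that maps a period and an inaccessible state to an action. The agent follows it until it is accessible again.

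The value $V(\pi)$ of a policy is the expected discounted sum of all rewards, and $\mathrm{OPT}$ is the optimal value.

## Computational Complexity with Overlapping Outages

The decision problem asks whether $\mathrm{OPT}$ exceeds a given threshold.

**Assumption 1.** *Transitions and rewards are explicit tables of rationals. A finite horizon is written in unary. For an infinite horizon, $\gamma<1$ and the length of outages has a limit written in unary.*

We first show how to force the center to keep an honest memory that is much larger than any state.

**Definition 2 (Tape problem).** *A tape problem is a PS-DEC-MDP whose agents are clients, together with a tape of $m$ cells over an alphabet $\Sigma$, with given initial contents. Each pair $(s_c,a_c)$ carries an instruction, which is either null or a triple $(j,u,u')$. The triple overwrites cell $j$ with $u'$. It is a* misread *if the cell did not contain $u$.*

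The tape is only bookkeeping: no transition or reward depends on it. We call the periods of a tape problem *steps* and write $\tau$ for the step of the first misread.

**Lemma 1.** *Given a tape problem with one client and a number $B>0$, one can construct, in time polynomial in the input, $m$ and $|\Sigma|$, a two-agent PS-DEC-MDP with the following properties.*

1. *Neither agent is ever inaccessible twice in a row.*
2. *Step $t$ is executed in period $2t$, with agent 1 carrying the client's state and reward. All other rewards are fines of $-B$, which do not depend on the client's state.*
3. *A policy that never misreads can be executed without fines, with polynomial overhead.*
4. *Under any behavior of the center and the agents, the expected discounted sum of fines is at most $-(B/m^2)\,E[\gamma^{2\tau+2}\mathbf 1_{\tau<\infty}]$.*

| Period | $e-1$ | $e$ | $e+1$ | $e+2$ |
|---|---|---|---|---|
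| One agent | receives $g_{e-1}$ | inaccessible, sees $J_{e-1}$ | returns with $(J_{e-1},\sigma_{e-1})$ | inaccessible |
| Other agent | inaccessible | receives $g_e$ | inaccessible, sees $J_e$ | returns with $(J_e,\sigma_e)$ |

Figure 1: Two consecutive emergency policies are fixed before the center learns where either is tested.

*Proof.* In odd periods the tape problem is frozen and the instruction is null. Agent 1 is *on duty* in even periods and agent 2 in odd periods. Agent 2 is also accessible in period 0.

The agent on duty in period $e$ is accessible. In period $e+1$ it is inaccessible, its state contains a fresh uniform cell $J_e$, and its action is a symbol $\sigma_e\in\Sigma$. It returns in period $e+2$ with $(J_e,\sigma_e)$ in its state. See Figure 1. The center's action includes an *announcement* of a cell and a symbol. The center's state records the parity of the period, whether the period is 0, 1 or 2, the last announcement, and the last two instructions.

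Define when a pair of symbols $(\sigma,\sigma')$ is *consistent at cell $j$ in period $e$*. If that period's instruction is $(j,u,u')$ for this $j$, we require $(\sigma,\sigma')=(u,u')$. Otherwise we require $\sigma=\sigma'$. The agent returning in period $e+2$ is fined if either of the following holds.

- The current announcement is not $(J_e,\sigma_e)$.
- The previous announcement was $(J_e,\sigma)$, and $(\sigma,\sigma_e)$ is inconsistent at $J_e$ in period $e$. For $e=0$ this test is always made, with $\sigma$ the initial content of cell $J_0$.

A horizon of $T$ steps becomes $2T+1$ periods, the last of which is used only for fines. Properties 1 and 2 are immediate. For property 3, the center announces truthfully and gives the agent on duty the updated tape as its emergency policy.

For property 4, fix all randomness except the cells $J_e$. In period $e$, the cell $J_{e-1}$ is known only to the inaccessible agent. Hence the instruction of period $e$ is a function of $J_0,\dots,J_{e-2}$. Likewise $\sigma_e=g_e(J_e)$ for a table $g_e$ that is a function of $J_0,\dots,J_{e-2}$. Let $g_{-1}$ be the initial tape.

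Let $e^*$ be the first period $e$ in which $(g_{e-1}(j),g_e(j))$ is inconsistent at some cell $j$. Before $e^*$ the tables equal the true tape and there is no misread, so $e^*\le2\tau$. The event $e^*=e$ and the first offending cell are determined by $J_0,\dots,J_{e-2}$. With conditional probability at least $1/m^2$, both $J_{e-1}$ and $J_e$ hit that cell (only $J_0$ is needed if $e=0$). In that case a fine is charged in period $e+1$ for a false announcement, or else in period $e+2$. □

**Theorem 1.** *Finite-horizon PS-DEC-MDPs are PSPACE-complete. Hardness holds with two agents and one-period outages.*

*Proof.* For membership, summarize the center's history by the period, its own state, the states of the accessible agents, and a record for each inaccessible agent. The record holds the time since last contact, the tuple $(s_i,s_c,a_i,a_c)$ at that contact, and the emergency policy issued then.

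Given the center's history, the inaccessible agents' states are independent. Each distribution is computed from the record by forward filtering, conditioning on the agent not having returned. Thus the center faces a fully observed MDP whose states and actions have polynomial length, and whose transitions and rewards are computable in polynomial time. Depth-first backward induction solves it in polynomial space. All numbers have polynomial length if each value is multiplied by the probability of the history leading to it.

For hardness, we use that PSPACE equals alternating polynomial time (Chandra, Kozen, and Stockmeyer 1981). Take a one-tape alternating machine with binary branching that starts in an existential state and halts within $D\ge1$ steps on every branch. Modify it to count deterministically for at least $2D$ further steps before accepting. Let $m$ bound its space.

Form a tape problem whose initial tape is the input. The center's state holds the control state, the head position, and a fresh random bit. Its action states the scanned symbol and supplies a second bit. The machine moves according to the stated symbol, using the supplied bit in existential states and the random bit in universal states. The instruction is the corresponding read and write. The client earns $1$ on acceptance and $-1$ on rejection, after which nothing happens. Choose a horizon long enough for every branch to finish.

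Apply Lemma 1 with $\gamma=1/2$ and $B=8m^2$. If the machine accepts, a winning strategy without misreads has positive value.

Suppose it rejects. By property 4, any policy has value at most $E[X]$, where $X$ is the client's discounted reward minus $2\cdot4^{-\tau}\mathbf 1_{\tau<\infty}$. A reward of $1$ either follows a misread, which makes $X$ negative, or comes after at least $2D$ steps. So $X\le16^{-D}$ always.

With probability at least $2^{-D}$, the random bits follow a winning universal strategy until the machine halts or a misread occurs. In that event a rejection or a misread occurs by step $D$, and $X\le-4^{-D}$. Hence $E[X]\le16^{-D}-8^{-D}<0$. So $\mathrm{OPT}>0$ exactly when the machine accepts. □

**Theorem 2.** *Discounted infinite-horizon PS-DEC-MDPs with limited outages are EXP-complete. Hardness holds with two agents, one-period outages, and $\gamma=1/2$.*

*Proof.* Drop the period from the summary above. Emergency policies have polynomial length, so we obtain a discounted MDP of exponential size, which linear programming solves in exponential time.

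For hardness, EXP equals alternating polynomial space (Chandra, Kozen, and Stockmeyer 1981). The preceding reduction applies with $D$ exponential, because the counter needs only polynomially many cells. □

Theorems 1, 2, 4 and 5 of Seuken, Cavallo, and Parkes (2008) place these problems in NP or P. Their arguments assume that the last reports, their ages and the center's state form a sufficient statistic. That summary omits the emergency policies still in force, which in Lemma 1 hold the entire tape. In particular, since P ≠ EXP, their polynomial bound for the infinite horizon cannot hold for the optimum over all policies.

## Incentive Analysis: Computationally Bounded Mechanisms

From now on the horizon is finite. We ask whether a good policy, when one is available, can be implemented with self-interested agents.

### Modeling Mechanisms and Deviations

**Definition 3 (Mechanism).** *A mechanism consists of a randomized rule for the center's messages, actions and payments, together with a prescribed strategy for each agent. It is* polynomial-time *if one randomized algorithm, given the instance, executes the rule and the prescribed strategies in expected polynomial time. Its* welfare *is the expected discounted sum of rewards under prescribed play.*

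An agent's utility is its discounted rewards plus the discounted payments it receives. We require only that payments have finite expectation. Truthful reporting with obedience is one possible prescription, but indirect mechanisms are allowed too. The time bound has to cover the prescribed strategies, since otherwise the center could ask an agent to do the planning.

**Definition 4 (Equilibrium).** *The* gain *of a unilateral deviation is the resulting increase in the deviator's expected utility, evaluated at the start. A mechanism is a $\delta$-equilibrium if no gain exceeds $\delta$, and an* equilibrium *if this holds for $\delta=0$.*

Every Bayes-Nash incentive compatible mechanism is an equilibrium in this sense, so our negative results apply to all of them.

### One Agent

Planning with one local agent is already NP-hard (Seuken, Cavallo, and Parkes 2008). Incentives, however, add no further difficulty.

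**Theorem 3.** *Consider a finite-horizon PS-DEC-MDP with one local agent and rewards in $[-R,R]$. Given a circuit for a policy $\pi$ and $\delta>0$, there is an equilibrium mechanism without payments that has welfare at least $V(\pi)-\delta$ and runs in time polynomial in the input size and $R/\delta$.*

*Proof.* Absorb discounting into the rewards. A *situation* is a triple $x=(t,s_c,s_1)$ with $s_1$ accessible. A *choice* $c$ consists of both current actions and an emergency policy. For each period $t$, simulate a separate batch of $N$ runs of $\pi$. Let $\mathcal C(x)$ contain one default choice and all choices made at $x$ by the batch for its period.

Working backward, set $U(x)=\max_{c\in\mathcal C(x)}Q(x,c)$. Here $Q(x,c)$ is the expected reward until the next situation plus the value of $U$ there (zero at the horizon), maximized over the center's behavior during the outage. Once $x$ and $c$ are fixed, that behavior does not affect the agent's rewards during the outage, its return time, or its return state. The maximization is therefore an MDP on pairs $(t',s_c')$. It is solved in polynomial time by a table of center actions, in which we include the action specified by $c$.

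The mechanism publishes all these tables as a menu. Whenever the agent is accessible, it is told $s_c$ and may select a table. The center follows the table selected last, starting from a default.

The agent now faces an MDP of polynomial size. Its state consists of the period, its local state, the current table, and the time and center state at last contact. We prescribe an optimal strategy for this MDP, so the mechanism is an equilibrium. The agent receives all the welfare and can secure $U(x_0)$, where $x_0$ is the initial situation.

To bound $U(x_0)$, take one more run of $\pi$, with situations $x_t$ and choices $c_t$. Telescoping over its accessible periods gives
$$V(\pi)\le E[U(x_0)]+E\sum_t\big(Q(x_t,c_t)-U(x_t)\big)^+ .$$
The function $Q$ for period $t$ depends only on later batches. Given those, the batch for $t$ and the new run are $N+1$ independent, identically distributed runs. Term $t$ is positive only if the new run has strictly larger $Q$ than all the others in the same situation. At most $|S_c||S_1|$ of the runs have this property, so by symmetry the probability is at most $|S_c||S_1|/(N+1)$. Each term is at most $2TR$. It suffices to take $N\ge2T^2R|S_c||S_1|/\delta$. □

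### The Hard Instances

Let $\varphi=Q_1x_1\cdots Q_mx_m\,\psi$ be a quantified Boolean formula, where $\psi$ is a conjunction of nonempty clauses and each variable occurs at most three times. Deciding such formulas is PSPACE-complete. To obtain the occurrence bound, replace the occurrences of each variable by new innermost existential variables, and join these to the original by a cycle of implications.

Let $1/\varepsilon\ge2$ be an integer that is either constant or a fixed power of $m+1$. Put
$$K=\frac{m(m+3)}2,\qquad \eta=\frac{\varepsilon^2}{16K}.$$
Let $p$ be the least prime above $\max\{6K/\eta,\ 48C^2m/\eta^2\}$ and let $\mathbb F=\mathbb F_p$. Here $C$ is the absolute constant in the following published result.

**Fact (Sudan, Trevisan, and Vadhan 2001).** *There is a randomized algorithm that takes a circuit $g:\mathbb F^m\to\mathbb F$, a degree bound $d$, and $\alpha>C\sqrt{d/p}$, and outputs a list of circuits in time polynomial in $|g|$, $m$ and $p$. Any polynomial of total degree at most $d$ that agrees with $g$ on at least an $\alpha$ fraction of $\mathbb F^m$ is, with probability at least $1/2$, computed everywhere by a circuit in the list.*

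Their reconstruction algorithm outputs randomized oracle machines. The form above follows by substituting $g$ for the oracle, amplifying, and fixing the coins at random.

**The polynomials.** Represent the literals $x_j$ and $\neg x_j$ by $x_j$ and $1-x_j$, and let
$$f_0=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\lambda\text{ of the clause}}(1-\lambda)\Big).$$
For $j=m,\dots,1$, linearize each of $x_1,\dots,x_j$ and then quantify $x_j$. These $K$ operations produce $f_1,\dots,f_K$, where
$$f_k(x)=G_k\big(x_{v_k},\,f_{k-1}(x[v_k\leftarrow0]),\,f_{k-1}(x[v_k\leftarrow1])\big).\tag{1}$$
Here $v_k$ is the index of the variable concerned. The function $G_k(z,y_0,y_1)$ is $(1-z)y_0+zy_1$ for linearization, $y_0y_1$ for $\forall$, and $y_0+y_1-y_0y_1$ for $\exists$.

Linearization preserves values at Boolean points, so $f_K$ is the constant truth value of $\varphi$. Every $f_k$ has degree at most 3 in each variable. This holds for $f_0$ by the occurrence bound, linearization preserves it, and quantifiers are applied only to multilinear polynomials.

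**The tape problem.** The tape has $m$ cells over $\mathbb F$, initially zero, and $\gamma=1$. The center's state consists of a clock and an element $r\in\mathbb F$ that is redrawn uniformly at every step. At certain steps a client's state contains a fresh uniform *key*, drawn on entering that step. After one idle step, the schedule is as follows. Instructions are null unless specified.

1. *Levels.* For each client in turn there is one step in which it holds a key $\kappa\in\mathbb Z_{2K}$ and the center's action is some $c\in\mathbb Z_{2K}$. The client's *level* becomes $\ell=c-\kappa\in\{0,\dots,2K-1\}$.
2. *Loading.* For $j=1,\dots,m$ there is one step with instruction $(j,0,r)$.
3. *Rounds $k=K,\dots,1$.* For each client in turn there is one step in which its key $\kappa_k$ and the center's action $c_k$ are univariate polynomials over $\mathbb F$ of degree at most 3. The client's *move* is $q_k=c_k-\kappa_k$. The round ends with a step in which the center's action is some $u\in\mathbb F$. The instruction is $(v_k,u,r_k)$, where $r_k$ is that step's value of $r$.
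4. *Evaluation.* Clause by clause, for each occurrence of a variable $x_j$, there is one step in which the center's action is some $u\in\mathbb F$. The instruction is $(j,u,u)$.

Each client makes three checks.

- (C1) For $k>\ell$, it checks that $q_k=0$.
- (C2) For $1\le k<\min\{\ell,K\}$, it checks that $q_{k+1}(r_{k+1})=G_k(u,q_k(0),q_k(1))$, where $u$ is the action that ends round $k$.
- (C3) If $\ell\ge1$, it checks that $q_1(r_1)$ equals the formula for $f_0$, evaluated on the values stated in phase 4.

In a final step, a client that passed all its checks earns
$$w(\ell)=\begin{cases}1-\varepsilon+\dfrac{\varepsilon\ell}{2K}&\text{if }\ell<K,\\[4pt]1&\text{if }\ell\ge K.\end{cases}$$
All other rewards are zero.

A client's state holds its level, current key, current move, a pass flag, and a constant number of field elements for the checks. It also holds a copy of the center's previous state and action, so the client sees every $r$. Apart from the keys, its transitions are deterministic. All tables have size polynomial in $m$ and $1/\varepsilon$.

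We obtain two families by enforcing the tape in two ways.

**The two-agent family.** Take one client and apply Lemma 1 with $B=4Km^2/\varepsilon$.

**The many-agent family.** Take $p$ clients, one for each $\alpha\in\mathbb F$, and add a fourth check. There are at most $4m+K\le3K$ non-null instructions. Number them $(j_d,u_d,u_d')$ for $d=1,2,\dots$, and let $z_d$ be the true content of cell $j_d$ just before instruction $d$. Define
$$\Phi(\alpha)=\sum_d(u_d-z_d)\alpha^d=\sum_d\big(u_d\alpha^d-u_d'\alpha^{d^+}\big).$$
Here $d^+$ is the next instruction that visits the same cell, and the term containing it is omitted if there is none. The schedule of visits is fixed, so client $\alpha$ can accumulate the second sum in one field element. It checks that $\Phi(\alpha)=0$.

Without a misread, all clients pass this check. After a misread, $\Phi$ is a nonzero polynomial of degree at most $3K$, so at most $3K$ clients pass. Since no transition or reward refers to the tape, this is an ordinary PS-DEC-MDP.

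### What a Polynomial-Time Mechanism Can Achieve

Let $x^k$ be the tape at the start of round $k$, and let $x^0$ be the tape after round 1. Each $x^k$ consists of $m$ distinct draws of $r$ and is therefore uniform on $\mathbb F^m$. Define
$$h_k(z)=f_{k-1}(x^k[v_k\leftarrow z]),\qquad \mu_k(\ell)=\begin{cases}h_k&\text{if }k\le\ell,\\0&\text{if }k>\ell.\end{cases}$$
Then
$$h_k(r_k)=f_{k-1}(x^{k-1}),\qquad G_k\big(x^k_{v_k},h_k(0),h_k(1)\big)=f_k(x^k).\tag{2}$$
For a given client, let $A_\ell$ be the event that there is no misread, its level is $\ell$, and $q_k=\mu_k(\ell)$ for all $k$.

**Lemma 2.** *On $A_\ell$ the client earns $w(\ell)$. Under any behavior, the probability that there is no misread, the client is rewarded, and no $A_\ell$ occurs is at most $\eta/2$.*

*Proof.* The first claim follows from (2).

For the second, $r_k$ is drawn after $q_k$ and $h_k$ are determined. So, except with probability $3K/p\le\eta/2$, the equality $q_k(r_k)=h_k(r_k)$ implies $q_k=h_k$ for every $k$. Assume this implication, no misread, and that all checks pass.

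If $\ell\ge1$, then (C3) and (2) give $q_1(r_1)=h_1(r_1)$, so $q_1=h_1$. If $q_k=h_k$ and $k<\min\{\ell,K\}$, then (C2) and (2) give $q_{k+1}(r_{k+1})=f_k(x^k)=h_{k+1}(r_{k+1})$, so $q_{k+1}=h_{k+1}$. Together with (C1), this yields $A_\ell$. □

With truthful clients, an unbounded center can bring about $A_K$ for all of them. So $\mathrm{OPT}$ equals the number of clients. The *simple policy* copies each reported key into its action and reads the tape honestly. It brings about $A_0$, runs in polynomial time, and has value $(1-\varepsilon)\mathrm{OPT}$.

Now fix one of the two families and a polynomial-time mechanism. Under prescribed play, define the following probabilities, each averaged over the clients:

- $a$, the probability that some $A_\ell$ with $\ell\ge K$ occurs;
- $b$, the probability that some $A_\ell$ with $\ell<K$ occurs;
- $\rho$, the probability that the client is rewarded although no $A_\ell$ occurs.

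Let $\omega$ be the mechanism's welfare divided by $\mathrm{OPT}$. In the two-agent family let $\nu$ be the probability of a misread. In the many-agent family set $\nu=0$. Lemmas 1 and 2 and the fourth check give
$$\rho\le\eta+\nu,\qquad \omega\le a+b+\rho-\frac{4K}{\varepsilon}\,\nu.\tag{3}$$

The next two lemmas show that the mechanism rarely succeeds at the top of the ladder, and that an agent can learn every lower level at which the mechanism succeeds with noticeable probability.

**Lemma 3.** *Unless PSPACE = BPP, we have $a<\eta$ for infinitely many $\varphi$.*

*Proof.* Suppose $a\ge\eta$ for all but finitely many $\varphi$. Simulate prescribed play and choose a client uniformly. If there is no misread, its level is at least $K$, and it is rewarded, cast the vote $G_K(x^K_{v_K},q_K(0),q_K(1))$. Otherwise abstain.

By (2), the vote is the truth value of $\varphi$ with probability at least $\eta$. By Lemma 2, a different vote is cast with probability at most $\eta/2$. The majority of the votes from $O(\eta^{-2})$ simulations decides $\varphi$ with bounded error in expected polynomial time. □

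**Lemma 4.** *Fix a client, and let $L^*\ge0$ be least such that $\sum_{L^*<\ell<K}\Pr[A_\ell]<\eta$. There is a randomized polynomial-time algorithm that, with probability at least $1-\eta$, outputs some $L\ge L^*$ and circuits computing $f_0,\dots,f_L$ on all of $\mathbb F^m$.*

*Proof.* A circuit for $f_0$ is immediate. For $k=1,\dots,K-1$ we try to construct one for $f_k$, in three stages. Below, "with high probability" means with failure probability at most $\eta/(3K)$, which polynomially many repetitions achieve.

*Candidates.* On input $x\in\mathbb F^m$, simulate prescribed play with the $m$ draws that make up $x^k$ set to the coordinates of $x$. Output $G_k(x_{v_k},q_k(0),q_k(1))$. Cut the simulation off at $2/\eta$ times the polynomial bound on the expected time needed to simulate prescribed play.

If $k\le L^*$, then $q_k=h_k$ with probability at least $\eta$ under prescribed play. So for uniform $x$, the truncated simulation outputs $f_k(x)$ with probability at least $\eta/2$. Fixing its other coins at random gives, with probability at least $\eta/4$, a circuit that agrees with $f_k$ on at least an $\eta/4$ fraction of inputs.

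The total degree of $f_k$ is at most $3m$, and $\eta/4>C\sqrt{3m/p}$. Apply the Fact to polynomially many such circuits. If $k\le L^*$, the combined list contains a circuit for $f_k$ with high probability.

*Selection.* Test each candidate at random points against $f_k$, computed by (1) from the circuit for $f_{k-1}$. A correct candidate survives. With high probability, every survivor is correct on at least a $1-\frac1{4(3m+1)}$ fraction of inputs. If none survives, stop and output $L=k-1$.

*Correction.* Take any survivor and correct it by interpolation (Beaver and Feigenbaum 1990). Given $x$, evaluate the survivor at $x+ty$ for $t=1,\dots,3m+1$, with $y$ uniform, and interpolate to $t=0$. Each queried point is uniform, so the result is $f_k(x)$ with probability at least $3/4$. Take the majority over polynomially many directions $y$, fixed at random. By a union bound over the $p^m$ inputs, the resulting circuit is correct everywhere with high probability.

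If the procedure never stops early, output $L=K-1$. The circuit for $f_{k-1}$ is used only in testing and is not part of the circuit for $f_k$. Hence one polynomial bounds the sizes of all the circuits. The total failure probability is at most $\eta$. □

### An Undetectable Deviation

A deviating client keeps a *shadow* copy of its state, which it updates with altered keys.

**Deviation 1 (Shift by $s$, for $s\in\{1,K\}$).**

1. *Replace the level key $\kappa$ by $\kappa+s$. Let $\ell$ be the resulting shadow level.*
2. *In round $k$, replace $\kappa_k$ by $\kappa_k+\Delta_k$, where $\Delta_k$ is computed from earlier draws and actions and from private coins. For $\ell<K$, the* correct *shift is $\Delta_k=\mu_k(\ell+s)-\mu_k(\ell)$.*
3. *Update the shadow state by the client's transition rule, using the altered keys and the center's actual states and actions. Run the prescribed strategy on the shadow states and shadow rewards.*

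In the two-agent family the deviator is agent 1. It alters only the client part of its state and takes the actions that the prescribed strategy recommends for the shadow. The correct shift depends only on $\ell$ and $x^k$, which the client knows in time.

**Lemma 5.** *However the shifts are computed, the shadow play has the same distribution as prescribed play, and the gain equals the expected true client reward minus the expected shadow client reward. If the shadow play lies in $A_\ell$ with $\ell<K$ and the shifts are correct, then the true client reward is $w(\ell+s)$.*

*Proof.* Each key is uniform and independent of its shift and of everything that precedes it. The altered key is therefore also uniform given the past. By induction over periods, the shadow states, the center's states and actions, the other agents' histories, and all messages and payments have the same joint distribution as under prescribed play. Fines do not depend on the client's state, so their distribution is unchanged too. Only the client reward remains, which proves the first claim.

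The true level is $c-\kappa=\ell+s$. If the shadow move $c_k-\kappa_k-\Delta_k$ equals $\mu_k(\ell)$ and the shift is correct, then the true move $c_k-\kappa_k$ equals $\mu_k(\ell+s)$. So the true play lies in $A_{\ell+s}$, and Lemma 2 applies. □

### The Separation

**Theorem 4.** *The following two families of finite-horizon PS-DEC-MDPs are constructible from $\varphi$ in polynomial time.*

- *The many-agent family, in which agents are always accessible, have no private actions, and each earn a total reward in $[0,1]$.*
- *The two-agent family, in which outages last one period and rewards are polynomially bounded but may be negative.*

*In both, a polynomial-time policy has value $(1-\varepsilon)\mathrm{OPT}>0$. Suppose PSPACE ≠ BPP. Fix either family and any polynomial-time mechanism, and write its welfare as $\omega\cdot\mathrm{OPT}$. Then there is a randomized polynomial-time deviation such that, for infinitely many $\varphi$, both of the following hold.*

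1. *Some agent has a deviation, not necessarily efficient, with gain at least $\frac\varepsilon2(\omega-\varepsilon)$.*
2. *Some agent gains at least $\frac{\varepsilon}{m(m+3)}(\omega-\varepsilon)$ by the polynomial-time deviation.*

*In particular, an equilibrium mechanism has $\omega\le\varepsilon$ infinitely often. A mechanism in which every polynomial-time deviation has negligible gain has $\omega\le2\varepsilon$ infinitely often.*

*Proof.* The properties of the families and of the simple policy were established above. By Lemma 3, it suffices to prove the two bounds whenever $a<\eta$.

For claim 1, use Deviation 1 with $s=K$. The client uses the correct shifts when $\ell<K$ and zero shifts otherwise. Put $\delta=\varepsilon/2$.

For claim 2, the client first runs the algorithm of Lemma 4 and then uses Deviation 1 with $s=1$. If $\ell\le L$, the correct shifts involve only polynomials $h_k$ with $k\le L+1$. Each is interpolated from four evaluations of the circuit for $f_{k-1}$. If $\ell>L$, the client uses zero shifts. This deviation runs in expected polynomial time. Put $\delta=\varepsilon/(2K)$.

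In both cases $w(\ell+s)-w(\ell)\ge\delta$ for all $\ell<K$. Consider the event that the shadow play lies in some $A_\ell$ with $\ell<K$ but the shifts are not correct. For the first deviation it is empty. For the second it requires that the algorithm of Lemma 4 fail or that $\ell>L^*$. So its probability is at most $2\eta$.

By Lemma 5, the true reward exceeds the shadow reward by at least $\delta$ on the rest of $\bigcup_{\ell<K}A_\ell$. Everywhere else it falls short by at most 1, and only if the shadow is rewarded. The gain $\Gamma$, averaged over the choice of the deviating client, therefore satisfies
$$\Gamma\ \ge\ \delta(b-2\eta)-2\eta-a-\rho\ \ge\ \delta b-4\eta-a-\rho .$$
Now use (3), together with $\delta\le1$ and $4K\delta/\varepsilon\ge2$:
$$\delta\omega\ \le\ \delta b+a+\rho-2\nu\ \le\ \Gamma+4\eta+2a+2(\rho-\nu)\ \le\ \Gamma+8\eta .$$
Since $8\eta=\varepsilon^2/(2K)\le\delta\varepsilon$, we obtain $\Gamma\ge\delta(\omega-\varepsilon)$. Some client gains at least the average. □

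Taking $\varepsilon=1/(m+1)$ makes the welfare gap polynomial in the instance size. Claim 1 has the right order in $\varepsilon$: in the many-agent family, the simple policy without payments is an $\varepsilon$-equilibrium with $\omega=1-\varepsilon$.

Finally, we show that the complexity assumption cannot be weakened. A *dynamic reduction* is an algorithm that takes an instance, a circuit for a policy $\pi$, and $\delta>0$. In time polynomial in the input size and $1/\delta$, it runs a $\delta$-equilibrium mechanism with welfare at least $V(\pi)-\delta$.

**Corollary 1.** *Consider finite-horizon problems with any number of always-accessible agents, no private actions, and rewards in $[0,1]$. A dynamic reduction for this class exists if and only if PSPACE = BPP.*

*Proof.* Apply a dynamic reduction to the many-agent family and the simple policy, with $\varepsilon=1/4$ and $\delta=1/100$. Then $\omega\ge0.74$. If PSPACE ≠ BPP, Theorem 4 gives a deviation with gain at least $0.49/8>\delta$, a contradiction.

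Conversely, suppose PSPACE = BPP. By the proof of Theorem 1, an optimal action for any period and joint state is computable in polynomial space. It is then computable in randomized polynomial time, with error small enough that truthful play has welfare at least $\mathrm{OPT}-\delta$.

Use the Groves payments of Cavallo, Parkes, and Singh (2006), which give each agent the rewards of the others at their reported states. When the others are truthful, an agent's expected utility equals the welfare. No deviation raises this above $\mathrm{OPT}$, so no gain exceeds $\delta$. □

## Conclusion

We have shown that, unless PSPACE = BPP, a nearly optimal dynamic policy can be easy to compute while no polynomial-time mechanism retains more than a small fraction of its value in equilibrium. This remains true when agents are limited to polynomial time, because the mechanism supplies the subroutine needed to manipulate it. In finite-horizon PS-DEC-MDPs the phenomenon is absent with one agent and present with two. The overlapping outages behind the two-agent result also make exact planning PSPACE-complete or EXP-complete, depending on the horizon.

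Our instances are worst-case constructions in which the center's actions influence the agents' states, and the two-agent family uses negative rewards. We leave open whether a comparable gap holds for a constant number of agents with nonnegative rewards, and which natural allocation domains admit a dynamic reduction.
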